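# Proximal Dose Learning with an Estimated Bridge: Sharp Rule-by-Rule Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Under unmeasured confounding, an individualized dose rule can be learned by weighting outcomes with an estimated treatment bridge. The existing guarantee charges $\varepsilon^{2/3}$ in regret for a bridge error $\varepsilon$, so an $n^{-1/4}$ bridge yields at best $n^{-1/6}$. We determine this charge, up to constants, as a function of the optimal rule. It is an explicit modulus between $\varepsilon$ and $\varepsilon^{2/3}$, and one estimator attains it for all rules simultaneously. When the proxies have a bounded conditional density, the charge is of order $\varepsilon$ for almost every linear tilt of any rule. The regret then improves to $n^{-1/4}$ with the same bridge, provided a bound on its error is known. We also sharpen the sampling term and prove matching minimax lower bounds.

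## 1 Introduction

Choosing a dose from observational data is difficult for two reasons: nobody in the sample received exactly the recommended dose, and the doses received may reflect unrecorded factors.

Kernel smoothing addresses the first difficulty. Chen et al. (2016) introduced outcome-weighted dose finding, with rates approaching $n^{-1/4}$. Kallus & Zhou (2018) studied general kernels, and Ai et al. (2024) sharpened the bounds by using the kernel's second moment. These methods assume unconfoundedness.

Proximal causal inference addresses the second difficulty (Miao et al., 2018; Cui et al., 2024). Qi et al. (2024) and Shen & Cui (2023) learn binary treatment rules. Wu et al. (2023), Bozkurt et al. (2026) and Ham et al. (2026) estimate dose-response curves using two bridges. Chen et al. (2023) and Garriga et al. (2026) obtain regret bounds by solving outcome-side bridge equations.

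The closest work is Anonymous (2026), called **PCL** below. It uses only a treatment bridge and allows the dose to depend on the proxies. For an optimal rule of Besov smoothness $\alpha$ in dimension $D$ and a bridge error $O_p(n^{-1/4})$, its Theorem 4 gives regret $O_p(n^{-s})$ with
$$s\le\min\{1/6,\ \alpha/(4\alpha+3D)\}.$$

Our starting point is that the bridge error is not a function of the proxies that the rule uses. A rule that varies with those proxies therefore averages over the error, as a randomized rule would. We make three contributions.

1. We define a modulus $\Psi_d(\varepsilon)$ for this averaging, and construct an estimator whose bridge term is $\Psi_{d^*}(\varepsilon)$ against every comparator $d^*$ (Theorem 1).
2. We show that this term is unavoidable for every pair of separated rules, at every sample size (Theorem 2).
3. We find the minimax regret over all Besov rules and over the *dispersed* ones (Theorem 3). Dispersed rules are generic (Proposition 1).

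For covariates in a cube, the bounds compare as follows.

| | Sampling term | Bridge term | Rate when $\varepsilon\asymp n^{-1/4}$ |
|---|---|---|---|
| PCL, Theorem 4 | nearly $n^{-\alpha/(4\alpha+3D)}$ | $\varepsilon^{2/3}$ | $n^{-1/6}$ if $\alpha>3D/2$ |
| Here, all rules | $n^{-\alpha/(3\alpha+D)}$ | $\Psi_{d^*}(\varepsilon)\le4\varepsilon^{2/3}$ | $n^{-1/6}$ if $\alpha\ge D/3$ |
| Here, dispersed rules | $n^{-\alpha/(3\alpha+D)}$ | $\varepsilon$ | $n^{-1/4}$ if $\alpha\ge D$ |

The rate in the second row needs no condition beyond those used in PCL's proof. The third row also needs Assumption 3 below and a valid bound $\varepsilon$.

Sections 2 and 3 give the setting and the modulus. Section 4 defines the estimator, Section 5 states the guarantees, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Preliminaries

We observe $n$ i.i.d. copies of $(Y,A,L,Z^*)$, with outcome $Y$, dose $A\in[0,1]$ and $L=(X,W,Z)$. Here $X$ contains ordinary covariates, $W$ is an outcome-inducing proxy, and $Z,Z^*$ are treatment-inducing proxies. The confounder $U$ is unobserved.

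A rule is a measurable map $d$ from $L$ to $[0,1]$. With $\mu(a,U,L)=\mathbb E[Y(a)\mid U,L]$, its value and regret are
$$V(d)=\mathbb E\,\mu(d(L),U,L),\qquad \operatorname{Reg}(d)=\sup_{d'}V(d')-V(d).$$

As in PCL's proof, a bridge estimate $\hat q(Z^*,A,X)$ is fitted on independent data. We condition on it, except in $O_p$ statements. We write $\mathbb E_n$ for the sample mean, $\mathcal W_1$ for the Wasserstein distance, and $\mathrm{Lip}_1$ for the 1-Lipschitz functions on $[0,1]$.

## 3 Dose Finding with an Inexact Bridge

### 3.1 Basic assumptions

**Assumption 1 (Proximal structure).** *We have $Y=Y(A)$, $p(a\mid U,X,Z)>0$, and $(Z,Z^*,A)\perp\!\!\!\perp(Y(a),W)\mid(U,X)$ for all $a$. Some square-integrable $q$ satisfies*
$$\mathbb E[q(Z^*,A,X)\mid A,U,X,Z]=1/p(A\mid U,X,Z).$$

PCL derives this equation from its observed bridge equation and completeness, in the proof of its Theorem 2. Adding $W$ to the conditioning changes neither side. Also, $Y$ has mean $\mu(A,U,L)$ given $(A,U,L,Z^*)$. Hence, for every bounded measurable $\kappa$,
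$$\mathbb E[qY\kappa(A\mid L)]=\mathbb E\int_0^1\kappa(a\mid L)\,\mu(a,U,L)\,da.\tag{1}$$

**Assumption 2 (Boundedness).** *We have $|Y(a)|\le1$ and $\mu(\cdot,U,L)\in\mathrm{Lip}_1$. For a known $B\ge1$, $|\hat q|\le B$ and $p(a\mid L)\le B$.*

Up to rescaling, these conditions are used in the proof of PCL's Theorem 4.

Now write $L=(R,S)$, where $S$ is a chosen subvector of $(W,Z)$ and $R$ contains everything else, including $X$.

**Assumption 3 (Proxy noise).** *For a known probability measure $\nu$, almost surely $\mathbb P(S\in\cdot\mid A,R,Z^*)\le B\nu(\cdot)$.*

The vector $S$ may be empty, and then the assumption is vacuous. If $S=W$, it suffices that $W$ given $(U,X)$ has $\nu$-density at most $B$. Put $Q=P_R\otimes\nu$, so that $P_L\le BQ$. The law $P_R$ is unknown.

### 3.2 The modulus of a rule

For $\varepsilon\in(0,1]$, define
$$\Psi_d(\varepsilon)=\sup\Big\{\mathbb E_Q f(d(L),R):\ f(\cdot,r)\in\mathrm{Lip}_1\ \text{for all }r,\quad \mathbb E\int_0^1 f(a,R)^2\,da\le\varepsilon^2\Big\},$$
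where $f$ is jointly measurable. This is the largest change in the value of $d$ caused by a small Lipschitz perturbation that cannot depend on $S$.

Describing difficulty by such a modulus follows Donoho & Liu (1991). Mou et al. (2023) give a policy-dependent description of the *sampling* error of off-policy evaluation in kernel models.

Let $\rho_{d,r}$ be the law of $d(r,S)$ when $S\sim\nu$. Call $d$ **$M$-dispersed** if $\rho_{d,R}$ almost surely has a Lebesgue density $p_R$ and $\mathbb E\|p_R\|_2^2\le M^2$. Call it dispersed if this holds for some finite $M$. For example, if $\nu$ is uniform on a cube, any rule whose slope in one coordinate of $S$ is bounded below by a positive constant is dispersed.

**Proposition 1.**

*(a) For all rules, $\varepsilon\le\Psi_d(\varepsilon)\le4\varepsilon^{2/3}$ and $|\Psi_d(\varepsilon)-\Psi_{d'}(\varepsilon)|\le\|d-d'\|_{L_1(Q)}$.*

*(b) If $d$ ignores $S$, then $\Psi_d(\varepsilon)\ge\varepsilon^{2/3}$. If $d$ is $M$-dispersed, then $\Psi_d(\varepsilon)\le M\varepsilon$.*

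*For (c) and (d), let $\nu$ be uniform on the unit cube.*

*(c) Let $\dim S\ge2$, and let $d$ be any rule with values in $[\delta,1-\delta]$. Then $d+v^\top S$ is dispersed for Lebesgue-almost every $v$ with $\|v\|_1\le\delta$.*

*(d) If $d=S_1^\beta$ with $\beta>2$, then $\Psi_d(\varepsilon)\asymp\varepsilon^{2(\beta+1)/(3\beta)}$.*

Thus every exponent in $[2/3,1]$ occurs, and the exponent $1$ is generic in the sense of (c).

## 4 Learning Algorithm

### 4.1 Smoothing a rule by transport

A fixed kernel smooths every recommendation by the same amount. We smooth according to how concentrated the recommendations are. For a probability measure $\rho$ on $[0,1]$ and $\lambda\in(0,1]$, let
$$\psi_\lambda(\rho)=\max_{f\in\mathrm{Lip}_1}\Big\{\int f\,d\rho-\frac{\|f\|_2^2}{2\lambda}\Big\}.\tag{2}$$
By Lemma 2, the maximizer $f_\rho$ is unique and $g_\rho=f_\rho/\lambda$ is a probability density. For a point mass away from the boundary, $g_\rho$ is PCL's triangular kernel with bandwidth $\sqrt\lambda$.

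Fix $d$, $\lambda$ and an integer $m\ge1$. Let $F_r$ and $G_r$ be the distribution functions of $\rho_{d,r}$ and $g_{\rho_{d,r}}$. For $l=(r,s)$ and $\xi$ uniform on $[0,1]$, put
$$T_l=G_r^{-1}\big(F_r(d(l)-)+\xi\,\rho_{d,r}(\{d(l)\})\big).$$
When $s\sim\nu$, the pair $(d(l),T_l)$ is the monotone coupling of $\rho_{d,r}$ and $g_{\rho_{d,r}}$, which attains $\mathcal W_1$.

Partition $[0,1]$ into $m$ equal intervals, and let $I(a)$ be the one containing $a$. Define the dose density
$$\kappa_{d,\lambda}(a\mid l)=m\,\mathbb P_\xi\{T_l\in I(a)\}.$$

### 4.2 Selecting a rule

Take a countable dictionary $\mathcal D$ of rules, with lengths $\ell(d)\ge0$ satisfying $\sum_d e^{-\ell(d)}\le1$. Choose $\varepsilon\in(0,1]$ and $\tau>0$, and set
$$K=B^{3/2},\qquad \Lambda=\{2^{-j}:j\ge0,\ 2^{-j}\ge\varepsilon^{4/3}/4\},\qquad \phi_d=\Big(\frac{\ell(d)+\log(2|\Lambda|)+\tau}{n}\Big)^{1/3}.$$
Use $m=\lceil1/\phi_d\rceil$ in $\kappa_{d,\lambda}$. Over the finitely many pairs with $\phi_d\le1$ and $\lambda\in\Lambda$, maximize
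$$\hat J(d,\lambda)=\mathbb E_n\big[\hat qY\kappa_{d,\lambda}(A\mid L)-K\psi_\lambda(\rho_{d,R})\big]-\frac{K\varepsilon^2}{2\lambda}-11K\phi_d.$$
The output $\hat d$ is the deterministic rule in a maximizing pair. If there is no pair, output any rule.

Maximizing a lower confidence bound is the pessimism principle (Swaminathan & Joachims, 2015; Chen et al., 2023). Penalizing code length follows Barron & Cover (1991). The new ingredient is the transport step and its penalty $\psi_\lambda$.

## 5 Theoretical Results

### 5.1 Upper bounds

Put $\Delta=\varepsilon^{-1/3}(\|\hat q-q\|_2-\varepsilon)_+$. This vanishes when $\varepsilon$ is a valid bound on the bridge error.

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-e^{-\tau}$, every rule $d^*$ satisfies*
$$V(d^*)-V(\hat d)\le K\Big[3\Psi_{d^*}(\varepsilon)+4\Delta+\inf_{d\in\mathcal D}\big\{4\|d-d^*\|_{L_1(Q)}+22\phi_d\big\}\Big].$$

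Only the comparator's modulus appears. The dictionary may contain rules with much larger moduli, and the learner need not know whether $d^*$ is dispersed.

In the **cube setting**, $L\in[0,1]^D$, $\nu$ is uniform, and $R$ has density at most $B$. Let $\omega_k(d,u)$ be the $L_1$ modulus of smoothness of order $k=\lfloor\alpha\rfloor+1$. Let $\mathcal B(\alpha,M)$ be the Besov class of rules with $\omega_k(d,u)\le Mu^\alpha$ for all $u>0$.

**Corollary 1.** *Let Assumptions 1–3 hold, $n\ge2$, $\varepsilon\in[1/n,1]$ and $\tau=\log n$.*

*(a) In the cube setting, there is a dictionary such that, with probability at least $1-1/n$, all $d^*\in\mathcal B(\alpha,M)$ satisfy*
$$V(d^*)-V(\hat d)\le C\big\{n^{-\alpha/(3\alpha+D)}+\Psi_{d^*}(\varepsilon)+\Delta\big\},\qquad C=C(\alpha,D,M,B).$$

*(b) Let $S$ be empty. Suppose $L\in\mathbb R^D$ has a bounded density and $\mathbb P(\|L\|>u)=O(u^{-t_0})$ for some $t_0>0$. Suppose $\omega_k(d^*,u)\le Mu^\alpha$ on $\mathbb R^D$ and $\|d^*-a_0\|_{L_2(\mathbb R^D)}\le M$ for a fixed constant $a_0$. For a suitable dictionary, the bound in (a) holds with first term $(\log n/n)^{\alpha/(5\alpha+D)}$ and a constant that also depends on the density and tail bounds.*

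To compare with PCL, suppose $\|\hat q-q\|_2=O_p(n^{-\varphi})$ with $0<\varphi\le1$. Taking $S$ empty and $\varepsilon=n^{-\varphi}$ in (a) gives
$$V(d^*)-V(\hat d)=O_p\big(n^{-\alpha/(3\alpha+D)}+n^{-2\varphi/3}\big).$$
If instead $d^*$ is dispersed and $\mathbb P(\|\hat q-q\|_2\le\varepsilon_n)\to1$, then
$$V(d^*)-V(\hat d)=O_p\big(n^{-\alpha/(3\alpha+D)}+\varepsilon_n\big).$$
When only the $O_p$ rate is known, one may take $\varepsilon_n=b_nn^{-\varphi}$ with $b_n\to\infty$ arbitrarily slowly.

Part (b) covers unbounded covariates, under a square-integrability condition of the kind imposed in PCL's proof. At $\varphi=1/4$, it is never slower than PCL's rate and is polynomially faster when $\alpha<3D/2$.

### 5.2 Lower bounds

We use the cube setting with $R=X$ and $S=(W,Z)$, where $W$ and $Z$ each have at least one coordinate. A *learner* is any procedure, possibly randomized, that sees the sample, $\hat q$ and $\varepsilon$. This is the structure-agnostic formulation of Balakrishnan et al. (2023); see also Jin & Syrgkanis (2024).

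Call a law *regular* if:

- $X$ is uniform and $|q|\le2$;
- Assumptions 1–3 hold with $B=2$ and $\hat q\equiv1$;
- PCL's completeness conditions and observed bridge equation (its Assumptions 2, 5 and 6) hold.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $d,d'$ be any rules with $|d-d'|\ge\delta$ everywhere. For every $\varepsilon\in(0,1]$ and every $n$, there are regular laws $P_+,P_-$ such that, with $\hat q\equiv1$:*

1. *under $P_+$, the rule $d$ is optimal and $\hat q=q$;*
2. *under $P_-$, the rule $d'$ is optimal and $\|\hat q-q\|_2\le\varepsilon$;*
3. *every learner $\tilde d$ satisfies*
$$\mathbb E_{+}\operatorname{Reg}_{+}(\tilde d)+\mathbb E_{-}\operatorname{Reg}_{-}(\tilde d)\ge c\,\delta\,\Psi_d(\varepsilon).$$

Suppose a learner guarantees expected regret at most $\mathcal G(d^*)$ whenever $d^*$ is optimal and the bridge error is at most $\varepsilon$. Applying Theorem 2 in both orders gives
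$$\mathcal G(d)+\mathcal G(d')\ge c\,\delta\max\{\Psi_d(\varepsilon),\Psi_{d'}(\varepsilon)\}.$$
Theorem 1 therefore has the optimal bridge term on every separated pair. A pair is needed because the learner that always returns $d$ has zero regret when $d$ is optimal.

Theorem 2 also shows that adaptation to an unknown bridge error is impossible. Take $d$ constant and $d'$ dispersed. A learner with regret uniformly $o(\varepsilon^{2/3})$ for exact bridges must then pay order $\varepsilon^{2/3}$ on some dispersed problem with error at most $\varepsilon$.

Finally, fix $B\ge2$ and $M\ge3$. Let $\mathcal P$ contain the pairs $(P,\hat q)$ in this setting that satisfy Assumptions 1–3, have $\|\hat q-q\|_2\le\varepsilon$, and have an optimal rule in $\mathcal B(\alpha,M)$. Let $\mathcal P_{\rm disp}$ also require that rule to be $M$-dispersed.

**Theorem 3.** *Uniformly over $n\ge2$ and $\varepsilon\in[1/n,1]$,*
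$$\inf_{\tilde d}\sup_{\mathcal P}\mathbb E\operatorname{Reg}(\tilde d)\asymp n^{-\alpha/(3\alpha+D)}+\varepsilon^{2/3},\qquad \inf_{\tilde d}\sup_{\mathcal P_{\rm disp}}\mathbb E\operatorname{Reg}(\tilde d)\asymp n^{-\alpha/(3\alpha+D)}+\varepsilon.$$
*Both statements remain true if PCL's Assumptions 1–7 are also imposed.*

## 6 Discussions

For an $n^{-1/4}$ bridge, the rate $n^{-1/6}$ cannot be improved uniformly over all rules. It improves to $n^{-1/4}$ on the generic class of dispersed rules.

Three limitations remain. First, our estimator searches a dictionary that can be exponentially large, and we provide neither an efficient algorithm nor experiments. Second, the dispersion constant in Proposition 1(c) depends on the tilt and can be large near rules that ignore the proxies. Third, our lower bounds use proxies that are complete but weak, as PCL's assumptions allow. Quantitative completeness or an accurate outcome bridge may permit faster rates.

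## A Technical Proofs

### A.1 Supporting lemmas

We use three standard facts.

- **Bernstein's inequality.** For i.i.d. $\Gamma_i$ with variance at most $v$ and $|\Gamma_i-\mathbb E\Gamma|\le b$, we have $|\mathbb E_n\Gamma-\mathbb E\Gamma|\le\sqrt{2vx/n}+bx/(3n)$ with probability at least $1-2e^{-x}$.
- **Besov entropy** (Edmunds & Triebel, 1996, Section 3.3; Birgé & Massart, 2000). For $\eta\le1$, the class $\mathcal B(\alpha,M)$ has an $\eta$-net in $L_1([0,1]^D)$ of log-cardinality at most $C(\alpha,D,M)\eta^{-D/\alpha}$.
- **Two-point inequality.** If $F,F'\ge0$ and $F+F'\ge b$ pointwise, then $\mathbb E_PF+\mathbb E_{P'}F'\ge b\{1-\mathrm{TV}(P,P')\}$.

**Lemma 1.** *If $f\in\mathrm{Lip}_1$, $b=\|f\|_\infty$ and $j\in\{1,2\}$, then $\int_0^1|f|^j\ge b^j\min(b,1)/(j+1)$.*

*Proof.* Let $|f(a_0)|=b$, so that $|f(a)|\ge(b-|a-a_0|)_+$. For $u\le1$, the set $\{a\in[0,1]:|a-a_0|\le u\}$ has length at least $u$. Hence $\int|f|^j\ge\int_0^1(b-u)_+^j\,du$. Evaluate this integral if $b\le1$, and use $b-u\ge b(1-u)$ otherwise. ∎

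**Lemma 2.** *Problem (2) has a unique maximizer $f_\rho$, which is continuous in $\rho$ from the weak to the uniform topology. The function $g_\rho=f_\rho/\lambda$ is a probability density, and*
$$\|g_\rho\|_2^2\le2\lambda^{-1/2},\qquad 0\le\psi_\lambda(\rho)\le2,\qquad \psi_\lambda(\rho)=\mathcal W_1(\rho,g_\rho)+\tfrac\lambda2\|g_\rho\|_2^2.$$

*Proof.* The objective vanishes at $f=0$. By Lemma 1, it is negative if $\|f\|_\infty>6$. On the remaining compact set it is jointly continuous in $(f,\rho)$ and strictly concave in $f$. This gives existence, uniqueness and continuity.

Write $f=f_\rho$ and $g=g_\rho$. Taking the positive part cannot decrease the objective, so $f\ge0$. Optimality under adding constants gives $\int f=\lambda$. Lemma 1 then gives $\|f\|_\infty\le2\sqrt\lambda$, which proves the first two bounds.

Differentiating along the segment from $f$ to any $h\in\mathrm{Lip}_1$ gives
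$$\int(h-f)\,d\rho\le\int(h-f)g\,da.$$
Thus $f$ attains the supremum in the Kantorovich–Rubinstein formula, and $\mathcal W_1(\rho,g)=\int f\,d\rho-\lambda\|g\|_2^2$. Substituting into (2) proves the identity. ∎

Continuity also shows that the objects in Section 4 are measurable.

**Lemma 3.** *Let $\Pi(d,\lambda)=\mathbb E\psi_\lambda(\rho_{d,R})+\varepsilon^2/(2\lambda)$. Then $\min_{\lambda\in\Lambda}\Pi(d,\lambda)\le\frac32\Psi_d(\varepsilon)$.*

*Proof.* Write $\Psi=\Psi_d(\varepsilon)$. Proposition 1(a), whose proof uses only Lemma 1, gives $\varepsilon^2/\Psi\in[\varepsilon^{4/3}/4,1]$. So some $\lambda\in\Lambda$ lies in $[\varepsilon^2/\Psi,2\varepsilon^2/\Psi]$.

For this $\lambda$, put $f(\cdot,r)=f_{\rho_{d,r}}$ and $N^2=\mathbb E\|f(\cdot,R)\|_2^2$. The function $f/\max(1,N/\varepsilon)$ is feasible in the definition of $\Psi$. Therefore
$$\mathbb E\psi_\lambda(\rho_{d,R})\le\max(1,N/\varepsilon)\Psi-\frac{N^2}{2\lambda}\le\max\Big\{\Psi,\frac{\lambda\Psi^2}{2\varepsilon^2}\Big\}=\Psi.$$
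Also $\varepsilon^2/(2\lambda)\le\Psi/2$. ∎

Both lower bounds use the following family of laws.

Write $Z=(Z',Z'')$, where $Z''$ is either empty or the last coordinate. Put $\chi(z)=0$ in the first case and $\chi(z)=\operatorname{sign}(z''-1/2)$ in the second. Let $U=(U_0,Z')$, with $U_0,Z^*\in\{-1,1\}$. Let $(E_j)_{j\ge1}$ be a countable family that generates the Borel sets of the range of $U$, is closed under intersection, and contains the whole range.

Take $t\in[0,1/8]$ and a measurable $e(a,x)$ with $|e|\le1/8$ and $\int_0^1e(a,x)\,da=0$. Relative to the product of uniform laws, give $(U_0,Z^*,A,L)$ the density
$$\Big\{1+u_0\Big(e(a,x)+\frac{z^*}4+t\chi(z)\Big)\Big\}\,p_t(w\mid u),\tag{3}$$
where
$$p_t(w\mid u)=1+t\sum_{j\ge1}2^{-j}\cos(2\pi jw_1)\,\mathbb I(u\in E_j).$$
Let $Y(a)=\mathbb I\{\xi\le\mu(a,U,X,W)\}$ with $\xi$ independent and uniform. Here $\mu$ is any measurable function with values in $[1/4,3/4]$ that is 1-Lipschitz in $a$.

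**Lemma 4.** *For $t>0$, this law is regular, with $q=1-4Z^*e(A,X)$ and $\|q-1\|_2=4\|e\|_2$. The density of $(Z^*,A,L)$ lies in $[1-t,1+t]$. The law of $(U_0,L)$ does not depend on $e$, and $|\mathbb E[U_0\mid L]|\le2t$. If $Z''$ is nonempty or $e=0$, then PCL's Assumption 3 also holds.*

*Proof.* The first factor in (3) is at least $1/2$ and averages to one over $u_0$. The second lies in $[1-t,1+t]$ and integrates to one over $w$. This gives positivity, the density bounds, and uniformity of $(Z^*,A,X)$. Conditional densities within $(Z^*,A,L)$ are at most $(1+t)/(1-t)\le2$. The factorization gives latent unconfoundedness.

*Bridges.* We have
$$p(a\mid u,x,z)=\frac{1+u_0e+u_0t\chi}{1+u_0t\chi},\qquad \frac12\sum_{z^*=\pm1}(1-4z^*e)\Big\{1+u_0\Big(e+\frac{z^*}4+t\chi\Big)\Big\}=1+u_0t\chi.$$
These identities give the equation in Assumption 1. The observed equation follows because $\mathbb E[1/p(A\mid U,L)\mid A,L]=1/p(A\mid L)$.

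PCL's Assumption 3 asks for a bridge $q_0(Z,A,X)$. Take $q_0=1-\chi e/t$. If $Z''$ is nonempty or $e=0$, averaging over $Z''$ gives
$$\mathbb E[q_0\mid A,U,X]=1/(1+U_0e)=1/p(A\mid U,X).$$
Its observed version follows in the same way.

*Completeness.* Let $\sigma$ be the conditional law of $U$ given $(A,X)$ or given $(A,X,Z)$. Suppose $g$ is integrable and $\int g(u)p_t(w\mid u)\,\sigma(du)=0$ for almost every $w$. Taking Fourier coefficients in $w_1$ gives $\int_{E_j}g\,d\sigma=0$ for all $j$. Hence $g=0$ $\sigma$-almost surely.

*Posterior mean.* The density of $(U_0,L)$ is $(1+u_0t\chi)p_t(w\mid u)$. It does not involve $e$ and lies in $[(1-t)^2,(1+t)^2]$. So $|\mathbb E[U_0\mid L]|\le4t/(2+2t^2)\le2t$. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 1.**

(a) The constant $f=\varepsilon$ gives the lower bound. Lemma 1 gives
$$\|f\|_\infty\le(3\|f\|_2^2)^{1/3}+(3\|f\|_2^2)^{1/2}.$$
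Applying this for each $r$ and using Jensen's inequality yields $\Psi_d\le3^{1/3}\varepsilon^{2/3}+3^{1/2}\varepsilon\le4\varepsilon^{2/3}$. The last claim holds because every feasible $f$ is 1-Lipschitz.

(b) If $d$ ignores $S$, use $f(a,r)=(\varepsilon^{2/3}-|a-d(r)|)_+$. The second claim is the Cauchy–Schwarz inequality.

(c) We follow Kaufman's (1968) energy argument for Marstrand's projection theorem. Let $H_j(v,r)$ be the squared $L_2$ norm of the histogram of $\rho_{d+v^\top S,r}$ on dyadic intervals of length $2^{-j}$. It is nondecreasing in $j$, and
$$H_j(v,r)\le2^j(\nu\otimes\nu)\big\{|d(r,s)-d(r,s')+v^\top(s-s')|\le2^{-j}\big\}.$$
For fixed $r$ and $s\ne s'$, the condition confines $v$ to a slab of width $2^{1-j}/\|s-s'\|_2$. Since $\dim S\ge2$, uniformly in $j$,
$$\int_{\|v\|_1\le\delta}\mathbb EH_j(v,R)\,dv\le C\iint\|s-s'\|_2^{-1}\,ds\,ds'<\infty.$$
By monotone convergence, $\mathbb E\sup_jH_j(v,R)<\infty$ for almost every $v$. For such $v$ and almost every $r$, the histograms form an $L_2$-bounded martingale. Its limit is a density of $\rho_{d+v^\top S,r}$ with squared norm $\sup_jH_j(v,r)$.

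(d) The dose density is $p(a)=a^{1/\beta-1}/\beta$ for every $r$. By Jensen's inequality we may replace $f$ by $\mathbb Ef(\cdot,R)$. Put $h=\varepsilon^{2/3}$. As in (a), $\|f\|_\infty\le4h$, so
$$\int fp\le4h\cdot h^{1/\beta}+\varepsilon\,\|p\,\mathbb I_{[h,1]}\|_2\le C_\beta h^{1+1/\beta}.$$
The feasible function $(h-a)_+$ gives at least $(h/2)^{1+1/\beta}$. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 1.** Fix a pair $(d,\lambda)$ with $\phi_d\le1$. Write $\kappa=\kappa_{d,\lambda}$, $g_r=g_{\rho_{d,r}}$ and $G^2=\mathbb E\|g_R\|_2^2$. Lemma 2 and the definition of $\Lambda$ give $G\le2\varepsilon^{-1/3}$.

*Step I: bias.* A draw from $\kappa(\cdot\mid l)$ is obtained by moving $T_l$ by at most $1/m\le\phi_d$. By (1), the Lipschitz condition and $P_L\le BQ$,
$$|\mathbb E[qY\kappa]-V(d)|\le B\{\mathbb E\mathcal W_1(\rho_{d,R},g_R)+\phi_d\}.$$

The average $\bar\kappa(a\mid r)=\int\kappa(a\mid r,s)\,\nu(ds)$ is the histogram of $g_r$, so $\|\bar\kappa(\cdot\mid r)\|_2\le\|g_r\|_2$. The error $\hat q-q$ is a function of $(A,R,Z^*)$. Assumption 3 therefore lets us integrate out $S$ before applying Cauchy–Schwarz:
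$$|\mathbb E[(\hat q-q)Y\kappa]|\le B\,\mathbb E\big[|\hat q-q|\,\bar\kappa(A\mid R)\big]\le K\|\hat q-q\|_2\,G\le K\varepsilon G+2K\Delta.$$
The middle inequality uses $p(a\mid R)\le B$. Since $\varepsilon G\le\lambda G^2/2+\varepsilon^2/(2\lambda)$, the identity in Lemma 2 gives
$$|\mathbb E[\hat qY\kappa]-V(d)|\le K\{\Pi(d,\lambda)+2\Delta+\phi_d\}.\tag{4}$$

*Step II: sampling error.* Let $\Gamma=\hat qY\kappa-K\psi_\lambda(\rho_{d,R})$. Since $0\le\kappa\le m$ and $\int\kappa\,da=1$, we have $\mathbb E(\hat qY\kappa)^2\le B^3m$. Hence $|\Gamma|\le3Km$ and $\mathbb E\Gamma^2\le9K^2m$.

Apply Bernstein's inequality with $x=n\phi_d^3$, and use $m\le2/\phi_d$. This gives
$$|\mathbb E_n\Gamma-\mathbb E\Gamma|\le6K\phi_d+4K\phi_d^2\le10K\phi_d,\tag{5}$$
except with probability $e^{-\ell(d)-\tau}/|\Lambda|$. By a union bound, (5) holds for all pairs with probability at least $1-e^{-\tau}$.

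*Step III: comparison.* On that event, (4) and (5) give, for every pair,
$$V(d)-2K\Pi(d,\lambda)-22K\phi_d-2K\Delta\le\hat J(d,\lambda)\le V(d)+2K\Delta.$$
Use the right inequality at the maximizer and the left inequality at the $\lambda$ from Lemma 3. For every $d\in\mathcal D$ with $\phi_d\le1$,
$$V(d)-V(\hat d)\le K\{3\Psi_d(\varepsilon)+22\phi_d+4\Delta\}.$$
This also holds when $\phi_d>1$, because $|V|\le1$.

Finally, $V(d^*)-V(d)\le K\|d-d^*\|_{L_1(Q)}$. Proposition 1(a) replaces $\Psi_d$ by $\Psi_{d^*}$ at a further cost of $3K\|d-d^*\|_{L_1(Q)}$. ∎

**Proof of Corollary 1.**

(a) For $j\ge1$, take a $2^{-j}$-net $\mathcal N_j$ from the Besov entropy bound and clip its members to $[0,1]$. Assign them length $j+\log|\mathcal N_j|$, keeping the smallest length for repeated rules. Since $Q$ has density at most $B$, the infimum in Theorem 1 is at most
$$C\Big\{2^{-j}+\Big(\frac{2^{jD/\alpha}+j+\log n}{n}\Big)^{1/3}\Big\}.$$
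Choose $2^{-j}\asymp n^{-\alpha/(3\alpha+D)}$.

(b) Put $F=d^*-a_0$. Take a real Schwartz function $\Phi$ with integral one and Fourier transform supported in the unit ball. Define
$$F_\gamma(l)=\sum_{i=1}^k(-1)^{i+1}\binom ki\int F(l+i\gamma y)\,\Phi(y)\,dy.$$
Up to sign, $F_\gamma-F$ is the integral against $\Phi$ of the $k$th difference of $F$ with step $\gamma y$. Hence $\|F_\gamma-F\|_1\le C\gamma^\alpha$.

Also $\|F_\gamma\|_2\le C$, and the Fourier transform of $F_\gamma$ is supported in the ball of radius $1/\gamma$. By Cauchy–Schwarz, that transform has $L_1$ norm at most $C\gamma^{-D/2}$. Fourier inversion therefore gives
$$F_\gamma(l)=b\,\mathbb E\cos(\xi^\top l+\theta)$$
for a random pair $(\xi,\theta)$ with $\|\xi\|\le1/\gamma$, where $0\le b\le C\gamma^{-D/2}$.

As in Barron (1993), an average of $N$ independent draws has expected squared $L_2(P_L)$ error at most $b^2/N$. Take $\gamma=\eta^{1/\alpha}$ and $N=\lceil\eta^{-2-D/\alpha}\rceil$. Some such average is then within $C\eta$ of $F$ in $L_1(P_L)$.

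Round its amplitude, frequencies and phases to a grid whose mesh is a sufficiently large fixed power of $\eta$. This changes it by $O(\eta)$ on $\{\|l\|\le\eta^{-1/t_0}\}$, whose complement has probability $O(\eta)$. Add $a_0$ and clip to $[0,1]$. The resulting rule is within $C\eta$ of $d^*$ in $L_1(P_L)$ and belongs to a fixed set of log-cardinality at most $C\eta^{-2-D/\alpha}\log(1/\eta)$.

Use these sets for $\eta=2^{-j}$ as in (a), and choose $\eta\asymp(\log n/n)^{\alpha/(5\alpha+D)}$. ∎

**Proof of Theorem 2.** Here $Q$ is uniform. Write $\Psi=\Psi_d(\varepsilon)$.

*Step I: a centered perturbation.* We find $e_0(a,x)$, 1-Lipschitz in $a$, with
$$\int_0^1e_0\,da=0,\qquad\|e_0\|_2\le\varepsilon,\qquad\mathbb E_Q|e_0(d(L),X)|\ge\Psi/(8\pi).\tag{6}$$
If $\Psi\ge2\varepsilon$, choose a feasible $f$ with $\mathbb E_Qf(d(L),X)\ge3\Psi/4$ and put $e_0=f-\int f\,da$. Centering does not increase the norm and lowers this expectation by at most $\varepsilon\le\Psi/2$.

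If $\Psi<2\varepsilon$, one of $\varepsilon\cos(2\pi a)/(2\pi)$ and $\varepsilon\sin(2\pi a)/(2\pi)$ works, because $|\cos|+|\sin|\ge1$.

A centered function in $\mathrm{Lip}_1$ is bounded by $1/2$. Thus $e=e_0/4$ is admissible in (3).

*Step II: the two laws.* If both rules ignore the last coordinate of $Z$, let $Z''$ be that coordinate. Otherwise let $Z''$ be empty. In either case, both rules are functions of $(U,X,W)$.

Let $\sigma(l)\in\{-1,1\}$ be the sign of $e(d(l),x)$, and put
$$b(a,l)=\sigma(l)|a-d'(l)|,\qquad h=eb,\qquad v(a,l)=\min\{|a-d(l)|,|a-d'(l)|\}.$$
The function $h$ is $3/8$-Lipschitz in $a$ and vanishes at $d'(l)$. It satisfies $h(d(l),l)\ge\delta|e(d(l),x)|$. Define
$$\mu_\pm=\frac12+\frac1{12}\Big\{-v\pm\Big(\frac h2+2t|a-d'(l)|\Big)+u_0b\Big\}.$$
These functions take values in $[1/4,3/4]$ and are 1-Lipschitz in $a$.

Let $P_+$ use $\mu_+$ and density (3) with $e$ replaced by zero. Let $P_-$ use $\mu_-$ and density (3) with $e$. By Lemma 4, both laws are regular for $t>0$. The error of $\hat q\equiv1$ is zero under $P_+$ and at most $\varepsilon$ under $P_-$.

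*Step III: indistinguishability.* At $t=0$, the vector $(Z^*,A,L)$ is uniform under both laws. Given this vector, $U_0$ has mean $z^*/4$ under $P_+$ and $e+z^*/4$ under $P_-$. Since $h=eb$, the conditional mean of the binary outcome under both laws is
$$\frac12+\frac1{12}\Big\{-v+\frac h2+\frac{z^*b}4\Big\}.$$
So the observed laws coincide at $t=0$. For $t>0$, each joint density changes by at most a universal multiple of $t$. Choose $t>0$ so small that the laws of the observed $n$-samples have total variation distance at most $1/2$.

*Step IV: regret.* Put $\bar u(l)=\mathbb E[U_0\mid L=l]$. Then
$$\mathbb E_\pm[Y(a)\mid L=l]=\frac12+\frac{-v\pm H_\pm}{12},\qquad H_\pm=\frac h2+(2t\pm\sigma\bar u)|a-d'(l)|.$$
By Lemma 4, $2t\pm\sigma\bar u\in[0,1/2]$, so both $H_\pm$ are 1-Lipschitz in $a$. Moving a dose to the nearer of $d(l)$ and $d'(l)$ therefore cannot lower either conditional mean.

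At these two doses, $H_\pm(d'(l),l)=0$ and $H_\pm(d(l),l)\ge h(d(l),l)/2\ge0$. Hence $d$ is optimal under $P_+$ and $d'$ is optimal under $P_-$. Moreover, the two conditional regrets of any dose sum to at least $h(d(l),l)/24$.

The common density of $L$ is at least $1/2$. By (6), every rule $\tilde d$ satisfies
$$\operatorname{Reg}_+(\tilde d)+\operatorname{Reg}_-(\tilde d)\ge\frac{\delta}{192}\,\mathbb E_Q|e_0(d(L),X)|\ge\frac{\delta\Psi}{1536\pi}.$$
The two-point inequality completes the proof. ∎

**Proof of Theorem 3.** The upper bounds follow from Corollary 1(a) and Proposition 1. The exceptional event contributes at most $2/n$.

*Bridge terms.* For $\mathcal P$, apply Theorem 2 to the constant rules $1/4$ and $3/4$. For $\mathcal P_{\rm disp}$, apply it to $1/4+w_1/4$ and $1/2+w_1/4$. Proposition 1 gives lower bounds of order $\varepsilon^{2/3}$ and $\varepsilon$, respectively. These rules ignore $Z$, so Lemma 4 also supplies PCL's Assumption 3.

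*Sampling term.* We use Assouad's method inside $\mathcal P_{\rm disp}$. Let $J=\lceil n^{1/(3\alpha+D)}\rceil$ and $\eta=c_0J^{-\alpha}$, where $c_0\le1/8$ is small.

If $\alpha\ge1$, let $\zeta$ be a smooth $[0,1]$-valued function, supported inside the unit cube and equal to one on $[1/4,3/4]^D$. If $\alpha<1$, let $\zeta$ be the indicator of the unit cube. Let $\zeta_j$ be its rescaled copies on a partition into $J^D$ cubes. For $\theta\in\{0,1\}^{J^D}$, put
$$d_\theta=\frac14+\frac{w_1}4+\eta\sum_j\theta_j\zeta_j,\qquad\mu_\theta=\frac12+(\eta-|a-d_\theta(l)|)_+.$$

The perturbation has modulus of smoothness at most $C\eta\min\{1,(Ju)^k\}\le Cc_0u^\alpha$. Thus $d_\theta\in\mathcal B(\alpha,M)$ for small $c_0$.

If $\alpha\ge1$, the slope of $d_\theta$ in $w_1$ is at least $1/8$ for small $c_0$. If $\alpha<1$, then at each point $d_\theta$ equals $1/4+w_1/4$ or its translate by $\eta$. In both cases $\rho_{d_\theta,x}$ has density at most $8$, so $d_\theta$ is $3$-dispersed.

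Use Lemma 4 with $e=0$, $t=1/8$, empty $Z''$ and mean $\mu_\theta$. Then $\hat q=q=1$, and PCL's Assumptions 1–7 hold. The law of $(Z^*,A,L)$ does not depend on $\theta$. The conditional regret of dose $a$ is $\min\{\eta,|a-d_\theta(l)|\}$.

Let $\theta,\theta'$ differ only in coordinate $j$. Their Bernoulli means differ by at most $\eta$, only on cube $j$, and only on a dose interval of length $3\eta$. The Kullback–Leibler divergence between the sample laws is therefore at most $Cn\eta^3J^{-D}\le Cc_0^3$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$.

On the central part of cube $j$, which has probability at least $\frac12(2J)^{-D}$, the two conditional regrets of any dose sum to at least $\eta$. Apply the two-point inequality, average over $\theta$, and sum over $j$. The average expected regret is at least $2^{-D-3}\eta\asymp n^{-\alpha/(3\alpha+D)}$.

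The larger of the bridge and sampling lower bounds is at least half their sum, which proves the theorem. ∎
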